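\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\statement}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\pf}{\medskip\noindent\emph{Proof.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Scaling Laws in a Writing Process with Finite Vocabulary and Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The exponential Zipf's plot of Chinese, Japanese and Korean characters has been attributed to a rich-get-richer process on a finite vocabulary. We analyze this process when each past occurrence is discounted by an arbitrary nonincreasing function $\varphi$ of its age, with the total initial attractiveness held fixed. The character frequencies always converge in probability. On a finite vocabulary they become uniform if and only if $\sum_n[\sum_{j\le n}j\varphi(j)]^{-1}$ diverges. When the series converges, one explicit formula gives the Laplace transform of the rank-frequency relation up to constant factors, and the vocabulary size enters it only as a cutoff. With the scaling laws understood up to constants and uniformly in the vocabulary size, the limiting frequencies have an exponential Zipf's plot exactly when $\varphi$ does not tend to zero. For $\alpha>1$, Heaps' law with exponent $1/\alpha$ always implies Zipf's law with exponent $\alpha$ for the limiting frequencies. The converse holds for every $\varphi$ if and only if $\alpha>3/2$.
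\end{abstract}

\maketitle

How often the units of a language are used, and how fast new ones turn up, are among the oldest quantitative questions about writing. Zipf's law \cite{Zipf} says that the $r$th largest frequency is $Z(r)\sim r^{-\alpha}$. Heaps' law \cite{Heaps} says that a text of length $t$ contains $N_t\sim t^{\lambda}$ distinct units. For independently drawn units and $\alpha>1$, the first law gives the second with $\lambda=1/\alpha$ \cite{Karlin}. The same relation has been derived for growing systems whose Zipf's exponent is stable in time \cite{Lu2010}.

The classical mechanism behind Zipf's law is Simon's copying process \cite{Simon}, in which all past occurrences count equally. Human memory instead favors recent occurrences \cite{Anderson}. Cattuto \emph{et al.} \cite{Cattuto} gave an approximate solution of Simon's model with a hyperbolic memory kernel. Schaigorodsky \emph{et al.} \cite{Schaigorodsky} treated a finite memory window, and O'Brien and Gleeson \cite{OBrien} studied general kernels analytically and numerically. Bertoin \cite{Bertoin} proved limit theorems when the weight of an occurrence is a power of its position. All these models have an unlimited vocabulary and a prescribed rate of innovation.

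Characters behave differently from words. L\"u, Zhang and Zhou \cite{Lu2012} found that in Chinese, Japanese and Korean books the Zipf's plot has an exponential tail, while $N_t$ grows linearly, then logarithmically, and saturates in a large collection; see also Ref.~\cite{Deng}. They reproduced these features with a rich-get-richer process on a finite vocabulary, and proposed the finiteness as their cause. That process also has perfect memory, so it cannot tell which of the two ingredients is responsible. Here we separate them by allowing every vocabulary size and every nonincreasing memory kernel. We find (i) the exact condition under which the rich stay rich; (ii) under that condition, a formula for the frequency distribution, valid up to constants; and (iii) the kernels that produce the exponential law and Zipf's law, with a threshold at $\alpha=3/2$ for the implication from Zipf's law to Heaps' law. No smoothness or power-law form of the kernel is assumed.

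Fix $\theta>0$ and a \emph{kernel} $1=\varphi(1)\ge\varphi(2)\ge\cdots\ge0$, with limit $\varphi_\infty$. The vocabulary has $V\ge2$ characters, each of initial attractiveness $\varepsilon=\theta/V$. Given $X_1,\dots,X_{n-1}$, the next character $X_n$ equals $i$ with probability
\begin{equation}\label{model}
\frac{1}{D_n}\Big[\varepsilon+\sum_{m<n:\,X_m=i}\varphi(n-m)\Big],\qquad
D_n=\theta+\sum_{j<n}\varphi(j).
\end{equation}
The model of Ref.~\cite{Lu2012} is the case $\varphi\equiv1$. We also allow $V=\infty$, where a new character appears with probability $q_n=\theta/D_n$. That case is the sequential distance dependent Chinese restaurant process of Blei and Frazier \cite{Blei}. For $\varphi\equiv1$ it is Hoppe's urn \cite{Hoppe}, which is known to give logarithmic growth and an exponential Zipf's plot \cite{Loreto}.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on $\varphi$, $\theta$ and fixed exponents, but never on $V$, $t$ or the other variables. Put
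\begin{equation}\label{defs}
\Phi(n)=\sum_{j\le n}\varphi(j),\quad
M(n)=\sum_{j\le n}(2j-1)\varphi(j),\quad
w(n)=\frac{\Phi(n)}{M(n)},\quad
\rho(n)=\frac{M(n)}{\Phi(n)^2},
\end{equation}
so that $D_n\asymp\Phi(n)$. The ratios $\Phi(n)/n$ and $M(n)/n^2$ are weighted averages of $\varphi$, and they are nonincreasing. The function $w$ is nonincreasing because $1/w$ is a weighted average of $2j-1$. Chebyshev's sum inequality gives $M(n)\le n\Phi(n)$, that is, $w(n)\ge1/n$. Together with $\varphi(n+1)\le\Phi(n)/n$, this yields $[2\Phi(n)+\varphi(n+1)]M(n)\le(2n+1)\Phi(n)^2$. Hence $\rho$ is nondecreasing, with $\rho(1)=1$. Doubling $n$ changes each function in Eq.~(\ref{defs}) by a factor of at most 4. We also have
\begin{equation}\label{jump}
\Phi(n)\ge2\Phi(s)\quad\Longrightarrow\quad\rho(n)\ge\frac{s}{9\Phi(s)},
\end{equation}
because the first such $n$ satisfies $\Phi(n)\le3\Phi(s)$ and $M(n)\ge s\Phi(s)$. Since also $\rho(n)\le n/\Phi(n)$, a kernel with $\Phi\to\infty$ has bounded $\rho$ if and only if $\varphi_\infty>0$.

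Call the kernel \emph{persistent} if
\begin{equation}\label{persistent}
\sum_{n\ge1}\frac1{M(n)}<\infty .
\end{equation}
A persistent kernel has $n\lesssim M(n)$, $\Phi(n)\to\infty$ and $\sum_nw(n)^2<\infty$.

As in Refs.~\cite{Lu2012,Blei}, we split each selection into two possible actions. Independently for each $n$, position $n$ either chooses a parent $m<n$, with probability $P(n,m)=\varphi(n-m)/D_n$, or is a root, with probability $q_n$. A root draws a uniform character from the vocabulary, and every other position copies its parent. This reproduces Eq.~(\ref{model}). Let $k_i$ be the number of occurrences of $i$ up to time $t$. Let $K_s$ be the number of descendants of position $s$ up to time $t$, including $s$. It is independent of whether $s$ is a root. For $V=\infty$ we index characters by positions, so that $k_s=K_s$ if $s$ is a root and $k_s=0$ otherwise.

Reimer's inequality \cite{Reimer} states that, on a finite product probability space, the probability that two events are certified by disjoint sets of coordinates is at most the product of their probabilities. The event $k_i\ge a$ is certified by the choices made at the positions carrying $i$. Therefore
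\begin{equation}\label{BK}
\Prob(k_i\ge a,\ k_j\ge b)\le\Prob(k_i\ge a)\,\Prob(k_j\ge b)\qquad(i\ne j).
\end{equation}

We first look at the growth of the number of distinct characters. A character is absent exactly when no root has drawn it, so
\begin{equation}\label{Nt}
\E N_t=V\Big[1-\prod_{n\le t}\Big(1-\frac{q_n}{V}\Big)\Big]\asymp\min\Big\{V,\ \sum_{n\le t}\frac1{\Phi(n)}\Big\}.
\end{equation}
The middle expression is read as $\sum_{n\le t}q_n$ when $V=\infty$. For $0<\lambda<1$, say that \emph{Heaps' law} holds with exponent $\lambda$ if $\E N_t\asymp\min\{V,t^\lambda\}$ for all $V\le\infty$. If a nonincreasing sequence has partial sums of order $n^\gamma$ with $\gamma>0$, then its terms are of order $n^{\gamma-1}$; to see this, compare the sums up to $n$ and $Bn$ for a large constant $B$. Applying this fact to $1/\Phi$ and then to $\varphi$, we get
\begin{equation}\label{heaps}
\text{Heaps' law with exponent }\lambda\quad\Longleftrightarrow\quad\varphi(j)\asymp j^{-\lambda}.
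\end{equation}
Similarly, the sum in Eq.~(\ref{Nt}) is of order $\ln t$ if and only if $\varphi_\infty>0$.

We next turn to the frequencies. Let $h(s)=h_t(s)=\E K_s$, with $h(s)=0$ for $s>t$. Write $P(n,I)=\sum_{m\in I}P(n,m)$, and for $f\ge0$ define
\[
Tf(s)=\sum_{n>s}P(n,s)f(n),\qquad b_f(s)=\sum_{n\ge s}f(n)P(n,[1,s)).
\]
Then $h=1+Th$ on $[1,t]$. For $n\ge s$, put
\[
e_s(n)=q_n+P(n,[1,s))=\frac1{D_n}\Big[\theta+\sum_{j=n-s+1}^{n-1}\varphi(j)\Big].
\]
Whenever $Tf$ is finite, an exchange of sums gives the balance equation
\begin{equation}\label{flux}
\sum_{n=s}^{s'}f(n)e_s(n)=\sum_{n=s}^{s'}(f-Tf)(n)+\sum_{n>s'}f(n)P(n,[s,s']).
\end{equation}
Applying it to the intervals $[1,s-1]$ and $[1,t]$, we obtain
\begin{equation}\label{flux2}
b_f(s)=\sum_{n<s}\big[q_nf(n)-(f-Tf)(n)\big],\qquad\sum_nq_nh(n)=t .
\end{equation}

\statement{Lemma}
\emph{(a) For every kernel, $h$ is nonincreasing and $h(n)\lesssim t\Phi(n)/[n+M(n)]$.}

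\emph{(b) If $f\ge0$ is nonincreasing and $f\ge Tf$, then $f(s)\gtrsim b_f(s)\Phi(s)/[s+M(s)]$.}

\emph{(c) For a persistent kernel, $h(s)\lesssim tw(s)$ for all $s$, and $h(s)\gtrsim tw(s)$ for $s\le t/2$.}

\pf (a) Monotonicity follows by backward induction from $h(s)=1+\sum_j\varphi(j)h(s+j)/D_{s+j}$. For $n\le t$, use Eq.~(\ref{flux}) with $f=h$, $s=\lceil n/2\rceil$ and $s'=t$. Keeping only the terms up to $n$ gives
\[
t\ge\frac{h(n)}{D_n}\sum_{m=s}^nD_me_s(m)\ge\frac{h(n)}{D_n}\Big[\frac{\theta n}2+\sum_{j<s}j\varphi(j)\Big].
\]
The bracket is at least $\theta n/2$ and at least $M(n)/8-n$. It is therefore $\gtrsim n+M(n)$.

(b) For $n\ge2s$, monotonicity of $\varphi$ gives $P(n,[1,s))\le P(n,[s,2s-1])$. By Eq.~(\ref{flux}) with $s'=2s-1$, the terms $n\ge2s$ of $b_f(s)$ thus sum to at most $\sum_{n=s}^{2s-1}f(n)e_s(n)$. The terms $n<2s$ obey the same bound. Each $\varphi(j)$ appears at most $j$ times in this sum, so $b_f(s)\le2f(s)[\theta s+M(2s)]/D_s$.

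(c) The upper bound is (a). Combined with Eq.~(\ref{flux2}), it gives
\[
b_h(s)=t-s+1-\sum_{n\ge s}q_nh(n)\ge\frac t2-Ct\sum_{n\ge s}\frac1{M(n)}\ge\frac t4
\]
for $s_0\le s\le t/2$, where $s_0$ is a constant. Now apply (b). For $s<s_0$, use the monotonicity of $h$ if $t\ge2s_0$, and $h\ge1$ otherwise. \done

To control fluctuations, fix $s$ and let $\xi_n$ indicate that $n$ descends from $s$, with $\xi_s=1$. Given the choices made before time $n>s$, the mean of $\xi_n$ is $\pi_n=\sum_{m<n}P(n,m)\xi_m$. Since $\sum_{n>s}h(n)\pi_n=\sum_{m\le t}\xi_m[h(m)-1]$, we have the martingale representation
\begin{equation}\label{mart}
K_s=h(s)+\sum_{n>s}h(n)(\xi_n-\pi_n),\qquad
\E K_s^2\le\sum_{n\ge s}u(n,s)h(n)^2 ,
\end{equation}
where $u(n,s)=\E\xi_n$. Note that $\sum_{n\le m}u(n,s)=h_m(s)$ and $\sum_sq_su(n,s)=1$.

\statement{Theorem 1}
\emph{For every kernel and every $2\le V\le\infty$, each $k_i/t$ converges in probability to a limit $f_i$. If the kernel is not persistent, then $f_i=1/V$, read as $0$ for $V=\infty$. If it is persistent, then $\sum_if_i=1$ almost surely, and for finite $V$ every $f_i$ has positive variance.}

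\pf For finite $V$, averaging over the characters drawn by the roots gives
\begin{equation}\label{var}
\E\sum_i\Big(\frac{k_i}t-\frac1V\Big)^2=\Big(1-\frac1V\Big)\frac1{t^2}\sum_sq_s\E K_s^2 .
\end{equation}
The same identity holds for $V=\infty$ with $1/V=0$.

Suppose the kernel is not persistent. By Eq.~(\ref{mart}), $\sum_sq_s\E K_s^2\le\sum_nh(n)^2$, so it suffices to show that the last sum is $o(t^2)$. By Eq.~(\ref{flux2}) and Lemma (a),
\[
\sum_{n>N}h(n)^2\le\frac t\theta\sup_{n>N}D_nh(n)\lesssim t^2\sup_{n>N}\frac{\Phi(n)^2}{n+M(n)} .
\]
The supremum tends to zero as $N\to\infty$. Indeed $\varphi_\infty=0$, so either $\Phi$ is bounded or $\rho\to\infty$. Now fix $N$ and put $a_t=\sum_{n\le N}q_nh(n)$. For $N<s\le S\le t$, Eq.~(\ref{flux2}) gives $b_h(s)\ge a_t-S$. Lemma (b) then yields
\[
t\ge\sum_{N<s\le S}q_sh(s)\gtrsim(a_t-S)\sum_{N<s\le S}\frac1{s+M(s)} .
\]
By Cauchy's condensation test, the series on the right diverges together with $\sum1/M$. Letting $t\to\infty$ and then $S\to\infty$ gives $a_t=o(t)$. Thus $h(n)=o(t)$ for each fixed $n$, which settles this case.

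Suppose the kernel is persistent. We show that $h_t/t$ converges pointwise. By Lemma (c), it has limit points, and each limit point $H$ is nonincreasing with $H\asymp w$. Since $w(n)/D_n\asymp1/M(n)$ is summable, dominated convergence gives $H=TH$ and $\sum_nq_nH(n)=1$.

Let $H_1,H_2$ be two limit points. Put $c=\inf H_1/H_2$ and $d=H_1-cH_2\ge0$. The function $g(s)=\max\{d(s+1)-d(s),0\}$ is summable. Because $d=Td$, $d\ge0$ and $D_n$ is nondecreasing, we have $g\le Tg$. Summing over $s$ gives $\sum_ng(n)\le\sum_n(1-q_n)g(n)$. Hence $g=0$, and $d$ is nonincreasing. By Eq.~(\ref{flux2}), $b_d(s)\ge q_1d(1)$ for $s\ge2$, so Lemma (b) gives $d\gtrsim d(1)w\asymp d(1)H_2$. If $d(1)>0$, this contradicts the definition of $c$. Thus $d=0$, and the normalization forces $c=1$.

Call the limit $H$. By Eq.~(\ref{mart}), orthogonality of the increments and $\sum w^2<\infty$, the ratio $K_s/t$ converges in $L^2$ to
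\[
W_s=H(s)+\sum_{n>s}H(n)(\xi_n-\pi_n).
\]
The families with roots beyond $N$ occupy an expected fraction $\lesssim\sum_{s>N}1/M(s)$ of the text, uniformly in $t$. Therefore $k_i/t$ converges in $L^1$ to the sum $f_i$ of $W_s$ over the roots carrying $i$, and $\sum_if_i=1$. The right side of Eq.~(\ref{var}) stays bounded away from zero, because $\E K_1\gtrsim t$. By symmetry among the characters, each $f_i$ has positive variance when $V<\infty$. \done

For example, if $\varphi(j)\asymp(\ln j)^b/j$ for large $j$, then early luck survives exactly when $b>1$. With hyperbolic memory, all characters of a finite vocabulary become equally frequent.

We now determine the frequency distribution in the persistent case. Define
\begin{equation}\label{F}
F_V(z)=\E\sum_i\big(1-e^{-zk_i/t}\big)=\int_0^\infty ze^{-zx}R(x)\,dx,
\end{equation}
where $R(x)$ is the expected number of characters with $k_i/t\ge x$. For $t=\infty$, replace $k_i/t$ by $f_i$. The function $R$ is the Zipf's plot with its axes exchanged. Its transform $F_V(z)$ is the expected number of distinct characters in a random sample of Poisson size with mean $z$, drawn from the text with replacement.

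The following picture motivates the answer but is not used in the proof. A line of ancestors passes near time $n$ in steps of mean length about $1/w(n)$. It ends in a root at a rate of order $1/M(n)$, and it meets another line at a rate of order $w(n)^2$. The latter rate is familiar from seed bank genealogies \cite{Kaj}, and related forests with a summable kernel appear in Ref.~\cite{Hammond}. The ratio of the two rates is $\rho(n)$, which plays the role of a rank. Accordingly, put
\begin{equation}\label{tau}
\tau_r=\sum_{n\le t:\ \rho(n)\ge r}w(n)^2,\qquad\Psi(z)=\sum_{r=1}^\infty\ln(1+z\tau_r).
\end{equation}

\statement{Theorem 2}
\emph{Let the kernel be persistent. Then}
\begin{equation}\label{main}
F_V(z)\asymp\min\{V,\Psi(z)\},
\end{equation}
\emph{uniformly over $2\le V\le\infty$, $t\ge1$ and $0<z\le1/[tw(t)^2]$. For $t=\infty$, the estimate holds for all $z>0$.}

\pf Since $tw(t)^2\to0$, the case $t=\infty$ follows from finite $t$ by Theorem 1, with Lemma (c) providing domination. For $t<8$, both sides are of order $z$. We therefore assume $8\le t<\infty$.

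We first reduce to $V=\infty$. Let $U=\sum_s(1-e^{-zK_s/t})$, summed over the roots, so that $\E U=F_\infty$. Equation (\ref{BK}) gives $\E U^2\le F_\infty^2+F_\infty$. Averaging over the characters of the roots gives
\[
V\,\E(1-e^{-U/V})\le F_V\le\min\{V,F_\infty\}.
\]
For any random variable $X\ge0$, the Cauchy--Schwarz inequality shows that
\begin{equation}\label{CS}
\E(1-e^{-X})\ge\E\frac X{1+X}\ge\frac{(\E X)^2}{\E X+\E X^2}.
\end{equation}
Taking $X=U/V$, we get $F_V\ge F_\infty/(2+F_\infty/V)$. Hence $F_V\asymp\min\{V,F_\infty\}$, and it remains to prove
\[
F_\infty(z)=\sum_sq_sL_s\asymp\Psi(z),\qquad L_s=1-\E e^{-zK_s/t}.
\]

Put $\sigma(s)=\sum_{n=s}^tw(n)^2$. The doubling property gives
\begin{equation}\label{sigma}
\sigma(s)\gtrsim sw(s)^2\ge1/s\quad(s\le t/2),\qquad w(s)^2\le16\sigma(s+1)\quad(s<t).
\end{equation}
Because $\rho$ is nondecreasing, summation by parts gives
\begin{equation}\label{Psi2}
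\Psi(z)=\sum_{s\le t}\lfloor\rho(s)\rfloor\ln\frac{1+z\sigma(s)}{1+z\sigma(s+1)}\asymp\sum_{s\le t}\frac{z}{M(s)[1+z\sigma(s)]}.
\end{equation}
The last step uses $\rho w^2=1/M$, Eq.~(\ref{sigma}) and $zw(t)^2\le1$. The restriction on $z$ also gives $z\sigma(s)\le C_0$ for $s\ge t/8$, with an absolute constant $C_0\ge17$.

\emph{Lower bound.} Let $s\le t/2$. The partial sums of $u(\cdot,s)$ satisfy $h_m(s)\lesssim mw(s)$, and $w$ is nonincreasing. Summation by parts in Eq.~(\ref{mart}) therefore gives
\[
\E K_s^2\lesssim t^2w(s)\big[sw(s)^2+\sigma(s)\big]\lesssim t^2w(s)\sigma(s).
\]
By Eq.~(\ref{CS}) and Lemma (c), $L_s\gtrsim zw(s)/[1+z\sigma(s)]$. Thus $q_sL_s$ dominates the $s$th term on the right of Eq.~(\ref{Psi2}), up to a constant. The terms with $s>t/2$ sum to $\lesssim zt/M(t)$, and those with $t/4<s\le t/2$ sum to $\gtrsim zt/M(t)$. Hence $F_\infty\gtrsim\Psi$.

\emph{Upper bound.} Let $S$ be the least $s$ with $z\sigma(s)\le C_0$, so that $S\le t/4$. By Lemma (c),
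\begin{equation}\label{first}
L_s\lesssim\min\{1,zw(s)\}.
\end{equation}
The roots $s\ge S$ therefore contribute $\lesssim\sum_{S\le s\le t}z/M(s)\lesssim\Psi$. This finishes the proof if $S=1$. Otherwise $z\sigma(S)\ge1$ by Eq.~(\ref{sigma}), and we have
\begin{equation}\label{atS}
\rho(S)\lesssim\Psi(z),\qquad zSw(S)^2\lesssim1 .
\end{equation}
The first bound holds because $z\tau_r\ge1$ for $r\le\rho(S)$.

Let $n_i$ be the least $n$ with $\Phi(n)\ge2^i$, for $i\ge0$, and put $n_{-1}=1$. Since $\Phi(2n)\le2\Phi(n)$, we have $n_{i+1}-1\ge2(n_i-1)$. Together with $n_0=1$ and $n_1\ge2$, this gives $n_{i+l}\ge2^{l-1}n_i$ for $i,l\ge0$. Call the block $[n_i,n_{i+1})$ \emph{early} if $n_{i+3}\le S$. We treat the early blocks and the remaining $s<S$ separately.

(i) \emph{Early blocks.} The sum of $q_s$ over block $i$ is $\lesssim n_{i+1}2^{-i}$. By Eq.~(\ref{jump}) with $s=n_{i+1}$, this is $\lesssim\rho(n_{i+3})$. For $i\ge1$ we have $M(n_i)\ge n_{i-1}2^{i-1}$. Hence $w\le4/n_{i-1}$ on block $i$, which is also true for $i=0$. By Eq.~(\ref{first}), the block contributes
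\[
\lesssim\rho(n_{i+3})\min\{1,z/n_{i-1}\}.
\]
The $n_i$ grow geometrically, so the early blocks with $n_{i+3}>z$ contribute $\lesssim\rho(S)$ in total. The other early blocks contribute at most a constant times
\[
\sum_{j:\ n_j\le\min\{z,S\}}\rho(n_j)\le2\sum_{r\ge1}\#\{j:\ n_j\le\min\{z,S\},\ \rho(n_j)\ge r\}.
\]
Suppose the $r$th set is nonempty, and let $j$ be its least element. The set has at most $2+\log_2(z/n_j)$ elements, while $\tau_r\ge\sigma(n_j)\gtrsim1/n_j$. Since $z/n_j\ge1$, its size is $\lesssim\ln(1+z\tau_r)$. The early blocks thus contribute $\lesssim\Psi$.

(ii) \emph{The remaining $s<S$.} These satisfy $\Phi(s)\ge\Phi(S)/8$. The first moment is too crude here, since most families may stay very small. We compare with a branching equation, stopping the comparison when one family takes up half of the selection probability.

Let $A_s$ be the event that $\pi_n>1/2$ for some $s<n\le S$. For such an $n$ we have $2n\le t/2$. By Lemma (c), the conditional mean of $K_s$ given the choices before $n$ is at least
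\[
\sum_{m<n}\xi_m\sum_{n'=n}^{2n}P(n',m)h(n')
\gtrsim\frac t{M(n)}\sum_{m<n}\xi_m\sum_{j=n-m}^n\varphi(j).
\]
Let $J$ be the set of ages $n-m$ with $m<n$ and $\xi_m=1$. Because $\varphi\le1$, the double sum is at least
\[
\sum_{j,j'\in J,\ j\le j'}\varphi(j)\varphi(j')\ge\tfrac12(\pi_nD_n)^2 .
\]
On $A_s$ the conditional mean therefore reaches a level $\gtrsim t/\rho(n)\ge t/\rho(S)$. Doob's maximal inequality gives $\Prob(A_s)\lesssim\rho(S)h(s)/t$. By Eq.~(\ref{flux2}),
\begin{equation}\label{dom}
\sum_{s<S}q_s\Prob(A_s)\lesssim\rho(S).
\end{equation}

Put $y(n)=0$ for $n>t$, and define $v$ and $y$ backwards from $t$ by
\[
v(n)=\frac zt+Ty(n),\qquad
y(n)=\begin{cases}v(n),&S<n\le t,\\[2pt]-2\ln\dfrac{1+e^{-v(n)}}2,&n\le S.\end{cases}
\]
For $n\le S$ we have $y\ge1-e^{-v}$ and $v-y=-\ln[1-(e^{y/2}-1)^2]\ge y^2/4$. Also $\sum_{n\le t}[v(n)-y(n)]=z-\sum_nq_ny(n)\le z$. Hence
\begin{equation}\label{sumrule}
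\sum_{n\le S}y(n)^2\le4z .
\end{equation}
Consider the process
\[
Y_n=\exp\Big\{-\sum_{m=s}^n\xi_m\Big[\frac zt+\sum_{n'>n}P(n',m)y(n')\Big]\Big\}\in[0,1],
\]
which runs from $Y_s=e^{-v(s)}$ to $Y_t=e^{-zK_s/t}$. The ratio $Y_n/Y_{n-1}$ equals $e^{\pi_ny(n)-\xi_nv(n)}$, and its conditional mean is
\[
e^{\pi_ny(n)}\big[1-\pi_n+\pi_ne^{-v(n)}\big].
\]
For $n>S$ this is at least 1 by Jensen's inequality. For $n\le S$, its logarithm is a concave function of $\pi_n$ that vanishes at $0$ and at $1/2$. It is therefore at least 1 whenever $\pi_n\le1/2$.

Stop $Y$ just before the first $n\le S$ with $\pi_n>1/2$. This is a stopping time, since $\pi_n$ is known at time $n-1$. The stopped process is a submartingale, so $e^{-v(s)}\le\E Y_t+\Prob(A_s)$. It follows that $L_s\le y(s)+\Prob(A_s)$. By Eqs.~(\ref{atS})--(\ref{sumrule}) and the Cauchy--Schwarz inequality, the remaining roots contribute
\[
\lesssim\frac{\sqrt{Sz}}{\Phi(S)}+\rho(S)\lesssim\frac1{w(S)\Phi(S)}+\rho(S)=2\rho(S)\lesssim\Psi(z).
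\]
This completes the upper bound. \done

For $\varphi\equiv1$ we have $\rho\equiv1$, so only $r=1$ contributes, and $F_V(z)\asymp\min\{V,\ln(1+z)\}$ for $z\le t$. This contains the linear, logarithmic and saturated stages of Ref.~\cite{Lu2012}. Table~\ref{tab} lists other cases, obtained by substitution in Eqs.~(\ref{Nt}) and (\ref{tau}).

\begin{table}[h]
\caption{Orders of magnitude for some kernels, for large $j$, $t$, $r$ and $z$, with $V=\infty$. The last two columns refer to $t=\infty$. A finite vocabulary cuts off $\E N_t$ and $F_V(z)$ at order $V$.}\label{tab}
\begin{center}
\begin{tabular}{llll}
\hline\hline
$\varphi(j)$ & $\E N_t$ & $\tau_r$ & $F_\infty(z)$\\
\hline
$1$ & $\ln t$ & zero for large $r$ & $\ln z$\\
$(\ln j)^{-b}$, $b>0$ & $(\ln t)^{1+b}$ & $\ln(1/\tau_r)\asymp r^{1/b}$\quad & $(\ln z)^{1+b}$\\
$j^{-\lambda}$, $0<\lambda<1$ & $t^\lambda$ & $r^{-1/\lambda}$ & $z^\lambda$\\
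$(\ln j)^b/j$, $b>1$\quad & $t/(\ln t)^{1+b}$\quad & $1/[r(\ln r)^b]$ & $z/(\ln z)^{b-1}$\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

We finally pass from the transform to the Zipf's plot itself. From now on $t=\infty$ in Eqs.~(\ref{F}) and (\ref{tau}). Say that the \emph{exponential law} holds if $R(x)\asymp\min\{V,\ln(1/x)\}$. Say that \emph{Zipf's law} holds with exponent $\alpha$ if $R(x)\asymp\min\{V,x^{-1/\alpha}\}$. In both definitions the estimate must hold for all $2\le V\le\infty$ and all $x$ below some constant.

These laws also describe a single text. Equation (\ref{BK}) passes to the limit at continuity points, and then to all thresholds by left continuity. The number of characters with $f_i\ge x$ therefore has variance at most $R(x)$. Let $Z(r)$ be the $r$th largest $f_i$. By Chebyshev's inequality, the two laws give $\ln[1/Z(r)]\asymp r$ and $Z(r)\asymp r^{-\alpha}$, respectively, with probability $1-O(1/r)$ for each $C\le r\le V/C$.

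\statement{Theorem 3}
\emph{Let $\alpha>1$, and let the kernel be arbitrary.}

\emph{(i) The exponential law holds if and only if $\varphi_\infty>0$.}

\emph{(ii) Zipf's law holds with exponent $\alpha$ if and only if $\tau_r\asymp r^{-\alpha}$. In particular, it follows from Heaps' law with exponent $1/\alpha$.}

\emph{(iii) If $\alpha>3/2$, Zipf's law with exponent $\alpha$ is equivalent to $\varphi(j)\asymp j^{-1/\alpha}$, and hence to Heaps' law with exponent $1/\alpha$.}

\emph{(iv) If $\alpha\le3/2$, there is a kernel for which Zipf's law holds with exponent $\alpha$ but no Heaps' exponent exists. For $V=\infty$, the ratio $\ln\E N_t/\ln t$ has lower limit $0$ and upper limit at least $1/\alpha$.}

\pf Either law forces persistence, since otherwise $R=0$ for $V=\infty$ by Theorem 1. The conditions $\varphi_\infty>0$ and $\tau_r\asymp r^{-\alpha}$ also force persistence, because $\sum_r\tau_r=\sum_n\lfloor\rho(n)\rfloor w(n)^2\asymp\sum_n1/M(n)$. We may thus assume persistence throughout.

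For $0<\delta\le1$, separating the frequencies above and below $\delta/z$ gives
\[
R(1/z)\le2F_V(z),\qquad F_V(z)\le R(\delta/z)+2\delta F_V(z/\delta).
\]
Suppose that $F_V(z/\delta)\lesssim\delta^{-\gamma}F_V(z)$ for some $\gamma<1$, all $z\ge1$ and all $\delta\le1$. For a small constant $\delta$, we then get $R(\delta/z)\ge F_V(z)/2\ge\delta F_V(z/\delta)/2$, by concavity of $F_V$. Hence $R(x)\asymp F_V(1/x)$ for $x\le\delta$. Conversely, $R$ determines $F_V$ through Eq.~(\ref{F}). By Theorem 2, the exponential law is therefore equivalent to $\Psi(z)\asymp\ln(1+z)$ for $z\ge1$. Likewise, Zipf's law is equivalent to $\Psi(z)\asymp z^{1/\alpha}$ for $z\ge1$.

(i) If $\varphi_\infty>0$, then $\rho$ is bounded, so only finitely many $\tau_r$ are nonzero and $\Psi(z)\asymp\ln(1+z)$. If $\varphi_\infty=0$, then $\rho\to\infty$, so every $\tau_r$ is positive and $\Psi(z)/\ln z\to\infty$.

(ii) If $\tau_r\asymp r^{-\alpha}$, then $\Psi(z)\asymp z^{1/\alpha}$ by direct summation. Conversely, assume the latter. For large $r$, the inequality $r\ln2\le\Psi(1/\tau_r)$ gives $\tau_r\lesssim r^{-\alpha}$. Now take $z=(Lr)^\alpha$ with $L\ge2$, and split the sum defining $\Psi$ at $r$ and $Br$:
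\[
Lr\lesssim\Psi(z)\lesssim r\ln L+Brz\tau_r+L^\alpha B^{1-\alpha}r .
\]
Choosing $L$ and then $B$ large gives $\tau_r\gtrsim r^{-\alpha}$. Under Heaps' law, Eq.~(\ref{heaps}) gives $w(n)\asymp1/n$ and $\rho(n)\asymp n^{1/\alpha}$, so $\tau_r\asymp r^{-\alpha}$.

For the last two parts, put $\sigma(n)=\sum_{m\ge n}w(m)^2$. Since $\rho(n)\le\rho(n+1)\le4\rho(n)$, the condition in (ii) is equivalent to
\begin{equation}\label{relation}
\sigma(n)\asymp\rho(n)^{-\alpha}.
\end{equation}

(iii) Assume Eq.~(\ref{relation}). We claim that $sw(s)$ is bounded. Choose a constant $L>1$ such that $\rho(n)\ge L\rho(s)$ implies $\sigma(n)\le\sigma(s)/2$. Given $s$, let $s'$ be the first such $n$. Then
\[
\rho(s')\le4L\rho(s),\qquad\sigma(s)\le2s'w(s)^2 .
\]
For an integer $B\ge1$, put $n=Bs'$ and $\mu=\rho(n)/\rho(s)$. Because $M(n)/n^2$ is nonincreasing, $1\le\mu\le4LB^2$.

Suppose that $sw(s)>36LB^2$. Since $s/\Phi(s)=sw(s)\rho(s)$, Eq.~(\ref{jump}) forces $\Phi(n)<2\Phi(s)$. As $w=1/(\Phi\rho)$, it follows that $w(n)\ge w(s)/(2\mu)$. Therefore
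\[
\mu^{-\alpha}\sigma(s)\gtrsim\sigma(n)\gtrsim nw(n)^2\gtrsim B\mu^{-2}\sigma(s).
\]
This gives $B\lesssim\mu^{2-\alpha}\lesssim\max\{1,B^{4-2\alpha}\}$, with constants independent of $s$ and $B$. For $\alpha>3/2$ the inequality fails once $B$ is a large enough constant, which proves the claim.

Thus $w(n)\asymp1/n$ and $\sigma(n)\asymp1/n$. Equation (\ref{relation}) gives $\rho(n)\asymp n^{1/\alpha}$. Hence $\Phi(n)\asymp n^{1-1/\alpha}$, and $\varphi(n)\asymp n^{-1/\alpha}$ by monotonicity. The converse follows from (ii) and Eq.~(\ref{heaps}).

(iv) Put $p=1/(2-\alpha)\in(1,2]$. Define $m_1=1$ and
\[
G_i=(2m_i)^i,\qquad m_{i+1}=m_iG_i^{\alpha/(\alpha-1)},\qquad\delta_i=m_i^{-1/\alpha}.
\]
On the cycle $m_i\le x<m_{i+1}$, drop the index $i$, write $a=\max\{1,x/(G^2m)\}$, and set
\[
\varphi(x)=\begin{cases}\delta,&m\le x\le Gm,\\ \delta G^{-2}a^{p-2},&Gm<x<m_{i+1}.\end{cases}
\]
At the end of the cycle, $a$ reaches $G^{1/(p-1)}$ and $\varphi$ reaches $\delta G^{-p/(p-1)}=\delta_{i+1}$. The function $\varphi$ is thus nonincreasing, and we restrict it to the integers.

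Cycle $i$ adds $\lesssim\delta_{i+1}m_{i+1}$ to $\Phi$ and $\lesssim\delta_{i+1}m_{i+1}^2$ to $M$. Both quantities grow at least geometrically in $i$. Summation therefore gives
\[
\begin{array}{llll}
m\le x\le Gm:&\Phi\asymp\delta x,&M\asymp\delta x^2,&w\asymp1/x,\\[2pt]
Gm<x<m_{i+1}:\quad&\Phi\asymp\delta Gm,\quad&M\asymp\delta G^2m^2a^p,\quad&w\asymp a^{-p}/(Gm).
\end{array}
\]
Throughout the cycle, $\rho\asymp a^p/\delta$. The whole of cycle $i$ contributes $\lesssim1/m_i$ to $\sum w^2$, and $1/m_{i+1}$ is the final value of $a^{1-2p}/m$. Summing the estimates for $w^2$ thus gives $\sigma\lesssim a^{1-2p}/m$. The bound $\sigma(x)\gtrsim x'w(x')^2$ with $x'=\max\{x,G^2m\}$ gives the matching lower bound. Since $p\alpha=2p-1$ and $\delta^\alpha=1/m$, Eq.~(\ref{relation}) holds, and so does Zipf's law.

Now take $V=\infty$ in Eq.~(\ref{Nt}). At $t=\lfloor G_im_i\rfloor$ we have $\E N_t\lesssim m_i+\delta_i^{-1}\ln G_i=t^{o(1)}$. At $t=\lceil m_i\rceil$ we have $\E N_t\gtrsim t/\Phi(t)\asymp t^{1/\alpha}$. \done

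Earlier work on memory in copying processes has mostly concerned particular kernels and unlimited vocabularies. For the process (\ref{model}) with fixed $\theta$, the roles of vocabulary and memory can now be told apart. When memory is persistent, the vocabulary size sets the point at which $N_t$ and $F_V$ saturate, and the kernel sets their shape before that point. The exponential law found in Ref.~\cite{Lu2012} requires that each occurrence keep a fixed fraction of its weight forever. A finite vocabulary with power-law forgetting of exponent $0<\lambda<1$ obeys Zipf's law with exponent $1/\lambda$, even long after every character has appeared. When memory is not persistent, the frequencies on a finite vocabulary become equal.

Theorem 3 also shows how much of a text's history can be read from its long-run frequencies. A Zipf's exponent above $3/2$ determines the kernel and the growth of $N_t$ up to constants, while an exponent in $(1,3/2]$ does not. This is consistent with Refs.~\cite{Karlin,Lu2010}, which assume independent draws or a Zipf's law valid at every text length. Our results concern the model, and we have not fitted them to data. We have not determined the constants in Eq.~(\ref{main}), and Theorem 2 does not cover finite texts with nonpersistent memory. The latter case deserves attention, since a recent study reports that the influence of context decays roughly as the inverse of distance \cite{Barenholtz}. If the kernel in Eq.~(\ref{model}) behaves in the same way, it lies within logarithmic factors of the threshold (\ref{persistent}).

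\begin{thebibliography}{99}
\bibitem{Zipf} G. K. Zipf, \emph{Human Behavior and the Principle of Least Effort} (Addison-Wesley, Cambridge, MA, 1949).
\bibitem{Heaps} H. S. Heaps, \emph{Information Retrieval: Computational and Theoretical Aspects} (Academic Press, New York, 1978).
\bibitem{Karlin} S. Karlin, J. Math. Mech. \textbf{17}, 373 (1967).
\bibitem{Lu2010} L. L\"u, Z.-K. Zhang, and T. Zhou, PLoS ONE \textbf{5}, e14139 (2010).
\bibitem{Simon} H. A. Simon, Biometrika \textbf{42}, 425 (1955).
\bibitem{Anderson} J. R. Anderson and L. J. Schooler, Psychol. Sci. \textbf{2}, 396 (1991).
\bibitem{Cattuto} C. Cattuto, V. Loreto, and V. D. P. Servedio, Europhys. Lett. \textbf{76}, 208 (2006).
\bibitem{Schaigorodsky} A. L. Schaigorodsky, J. I. Perotti, N. Almeira, and O. V. Billoni, Phys. Rev. E \textbf{97}, 022132 (2018).
\bibitem{OBrien} J. D. O'Brien and J. P. Gleeson, \emph{Memory-cognizant generalization to Simon's random-copying neutral model}, arXiv:2102.11705.
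\bibitem{Bertoin} J. Bertoin, \emph{A version of Herbert A. Simon's model with slowly fading memory and its connections to branching processes}, arXiv:1901.08311.
\bibitem{Lu2012} L. L\"u, Z.-K. Zhang, and T. Zhou, \emph{Scaling laws in human language}, arXiv:1202.2903.
\bibitem{Deng} W. B. Deng, A. E. Allahverdyan, B. Li, and Q. A. Wang, \emph{Rank-frequency relation for Chinese characters}, arXiv:1309.1536.
\bibitem{Blei} D. M. Blei and P. I. Frazier, J. Mach. Learn. Res. \textbf{12}, 2461 (2011).
\bibitem{Hoppe} F. M. Hoppe, J. Math. Biol. \textbf{20}, 91 (1984).
\bibitem{Loreto} V. Loreto, V. D. P. Servedio, S. H. Strogatz, and F. Tria, \emph{Dynamics on expanding spaces: modeling the emergence of novelties}, arXiv:1701.00994.
\bibitem{Reimer} D. Reimer, Combin. Probab. Comput. \textbf{9}, 27 (2000).
\bibitem{Kaj} I. Kaj, S. M. Krone, and M. Lascoux, J. Appl. Probab. \textbf{38}, 285 (2001).
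\bibitem{Hammond} A. Hammond and S. Sheffield, Probab. Theory Relat. Fields \textbf{157}, 691 (2013).
\bibitem{Barenholtz} E. Barenholtz, \emph{A scaling law of contextual persistence in human language}, arXiv:2607.25184.
\end{thebibliography}

\end{document}
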